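# LEARNABLE BUT NOT TRACKABLE: CRYPTOGRAPHIC LIMITS OF NEURAL BAYESIAN FILTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural Bayesian Filtering (NBF) tracks a belief state by repeatedly fitting a generative model to particles and drawing new particles from it. We ask how much computation such a model is guaranteed to save. Suppose that observations are binary and that a polynomial-time model learns every belief of a task from $n$ exact samples at the Monte Carlo rate $n^{-1/2}$. We show that $h$ steps can then be filtered to constant accuracy in time $2^{(1+o(1))h/\log_2 h}$. If subexponentially secure one-way functions exist, no simulator-based filter improves this worst-case exponent, even in its leading constant. Under the computational Diffie–Hellman assumption, polynomial time is impossible even for filters that read the code of the environment and the policy. This last result holds in environments that satisfy both hypotheses of NBF's consistency theorem, with a mean-pooled perfect model and positivity constant $1/4$.

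## 1 INTRODUCTION

A filter for a partially observable system must represent its beliefs, and it must move from one belief to the next. Consider an observer who tracks a hidden hand of cards with a set of candidate hands. If each observation rules out half of the candidates, a million of them last about twenty observations. A model that learns the belief from the survivors and deals fresh candidates seems to remove this limit.

Neural Bayesian Filtering (Solinas et al., 2025) is built on this idea. It embeds weighted particles into a vector, samples new particles from a generator conditioned on that vector, and simulates them forward. Its analysis gives consistency and an $n^{-1/2}$ rate for a fixed environment and horizon. This leaves open whether the method can be efficient in general. If every belief is easy to learn from samples, and each observation carries at most one bit, are the beliefs easy to track?

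In this paper, we show that under standard cryptographic assumptions they need not be, and we determine how much learnability does help. The lower bounds are not specific to NBF's update. They cover any architecture, any offline training on the task, and any way of combining the model with simulation.

### 1.1 MAIN CONTRIBUTIONS

**The Value of a Belief Model** We determine the worst-case cost of simulator-based filtering from the learning rate of an efficient model (Table 1). At the Monte Carlo rate, the model divides the exponent of brute-force filtering by $\log_2 h$. The optimal filter regenerates its particles only about $\log_2 h$ times per episode.

**Hardness With a Known Environment and a Perfect Model** Assuming computational Diffie–Hellman, we construct a task on which every polynomial-size filter has total variation error tending to 1. The filter knows the environment and policy in full. The task has constant observation positivity and an efficient, mean-pooled, perfect model that learns every belief at rate $n^{-1/2}$.

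Table 1: Worst-case cost of simulator-based filtering over $h$ binary observations, to a constant error below $1/2$. Upper bounds are unconditional. Lower bounds assume subexponentially secure one-way functions and use environments without observation positivity.

| Model error from $n$ exact samples | Cost |
|---|---|
| No model | $2^{(1+o(1))h}$ |
| $\mathrm{poly}(h)\,n^{-\alpha}$, rational $\alpha\in(0,1)$ | $2^{(\log(1/\alpha)+o(1))\,h/\log h}$ |
| $\mathrm{poly}(h)\,n^{-1}$ | $2^{\Theta(\sqrt{h\log h})}$ |
| $\mathrm{poly}(h)\,n^{-\alpha}$, $\alpha>1$ | $\mathrm{poly}(h)$ |

## 2 BACKGROUND

### 2.1 NOTATION

Logarithms are base 2, and $\mathrm{TV}$ is total variation distance. An **instance** consists of an environment $G=(X,Y,T,H,p_0)$ and a policy $\pi$. Starting from $x_0\sim p_0$, it draws $x_t\sim T(x_{t-1},\pi)$ and $y_t\sim H(x_{t-1},x_t)$. The **belief** $p_t$ is the law of $x_t$ given $y_{1:t}$. The instance has **$\epsilon$-global observation positivity** if $T(x,\pi)[x']\,H(x,x')[y]\ge\epsilon$ for all $y$ whenever $T(x,\pi)[x']>0$.

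A **task** specifies a distribution over instances for each horizon $h$. Instances and states have $\mathrm{poly}(h)$-bit descriptions, and $p_0$, $T$ and $H$ can be sampled in time $\mathrm{poly}(h)$. Let $\mathcal P$ be the set of beliefs $p_t$, $t\le h$, over all instances and all observation sequences of positive probability. Exact sampling may use rejection, in which case time means expected time. Reductions truncate these loops at a negligible cost in probability.

A **model** maps weighted samples to an embedding $\theta$, and maps $\theta$ to a distribution $p_\theta$. One model serves all instances of a task.

- It is **efficient** if embedding $n$ samples and drawing from $p_\theta$ take time $\mathrm{poly}(n,h)$.
- It has **exponent $\alpha$** if there is $C=\mathrm{poly}(h)$ such that $\mathbb E\,\mathrm{TV}(p,p_\theta)\le Cn^{-\alpha}$ for all $p\in\mathcal P$ and $n\ge1$, where $\theta$ embeds $n$ i.i.d. samples from $p$.
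- It is **mean-pooled** if $\theta=\sum_i w_i e(x_i)$ for normalized weights $w_i$ and a feature map $e:X\to\{-1,0,1\}^{\mathrm{poly}(h)}$. Neither $e$ nor the generator depends on $n$.
- A mean-pooled model is **perfect** if $p_\theta=p$ whenever $p\in\mathcal P$ and $\theta=\mathbb E_p[e]$. This implies perfection in the sense of Solinas et al. (2025).

### 2.2 FILTERS

A filter receives observations $y_{1:h}$ generated by a random instance and returns a sampler for a distribution $q$. Its **error** is $\mathbb E\,\mathrm{TV}(p_h,q)$, and its cost includes one draw from $q$.

A **black-box** filter accesses the instance by sampling $p_0$, simulating transitions from states of its choice, and sampling or evaluating $H$. NBF and the bootstrap particle filter are black-box filters. A **white-box** filter receives the whole description of the instance.

In our lower bounds, filters are randomized circuits that see all observations at once. They may depend arbitrarily on the task, which accounts for unlimited training before the instance is drawn.

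## 3 RELAY ENVIRONMENTS

Our lower bounds use beliefs in which a rare state explains how to generate a more common one. Over time, the common state takes over the role of the rare one.

### 3.1 ENVIRONMENT DEFINITION

A **relay** has a block length $L$, a number of stages $S\ge1$, and a schedule $0<A_0\le\dots\le A_S=1$. It also has a system of **keys** for sequences of $L$-bit blocks. A key for a sequence lets its holder produce keys for every extension of that sequence. The key for the empty sequence is the **root key**.

A state $(t,J,g,k)$ consists of a clock, a level, a block sequence, and a key or the symbol $\bot$. The level is drawn once, with $\Pr[J\le j]=A_j$. Initially $g$ is empty. States of level 0 hold the root key, and all others hold $\bot$. Stage $s=1,\dots,S$ proceeds as follows:

1. The first transition of the stage appends a uniform block $u_s$ to $g$. If $J=s$, the state also receives a key for $(u_1,\dots,u_s)$, which it keeps.
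2. During the $L$ transitions of the stage, the bits of $u_s$ are emitted in order.

Any steps after the last stage emit fair coins and change only the clock.

The observations say nothing about $J$. In stage $s$, the belief therefore has mass $A_s$ on key holders. Those of level below $s$ have mass $A_{s-1}$, and any one of them can produce the keys held at level $s$.

### 3.2 ILLUSTRATIVE EXAMPLE: SEVEN STAGES

Let $L=64$, with the schedule $2^{-64},2^{-32},2^{-16},2^{-8},2^{-4},2^{-2},2^{-1},1$. Give a learner $2^{20}$ exact samples. In stage 2 it probably sees no key of level below 2. This costs little, because all key holders together have mass $2^{-16}$. In stage 3 it sees about sixteen level-2 keys, and it can reproduce all but $2^{-32}$ of the belief.

A filter with $2^{20}$ particles also obtains level-2 keys, at the start of stage 2. However, each is tied to a random block, which the next 64 observations almost certainly refute. Replacing it requires a key of lower level. The filter thus enters stage 3 without a usable key, and the same happens in each later stage. Its error grows from $2^{-64}$ to 1 in seven stages.

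## 4 FILTERING WITH LEARNABLE BELIEFS

The example suggests that each use of a model with exponent $\alpha$ can turn an error $\eta$ into roughly $\eta^\alpha$. For $\alpha<1$, a filter should therefore use the model rarely. Algorithm 1 in the appendix divides the episode into stages, crosses each stage by rejection sampling, and embeds only at the end of a stage. It embeds few enough particles that, with high probability, they can all be coupled to exact samples.

**Theorem 4.1** (Occasional Regeneration). *Fix $\alpha>0$, $\delta\in(0,1)$, and a finite $Y$ with $|Y|\ge2$. If a task has an efficient model with exponent $\alpha$, then a black-box filter achieves error at most $\delta$ on every instance, in time*

$$|Y|^{(\log(1/\alpha)+o(1))\,h/\log h}\ \text{ if }\alpha<1,\qquad 2^{O(\sqrt{h\log h})}\ \text{ if }\alpha=1,\qquad \mathrm{poly}(h)\ \text{ if }\alpha>1.$$

The theorem requires no mixing or positivity. It also makes no assumption about the model's accuracy on distributions outside $\mathcal P$.

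## 5 LOWER BOUNDS

### 5.1 SIMULATOR ACCESS

A one-way function on $\lambda$ bits is *subexponentially secure* if, for some constant $c_0>0$, circuits of size $2^{\lambda^{c_0}}$ invert it with probability at most $2^{-\lambda^{c_0}}$.

**Theorem 5.1** (Matching Lower Bound). *Assume that subexponentially secure one-way functions exist, and fix a rational $\alpha\in(0,1]$. There is a task with $Y=\{0,1\}$ that has an efficient, mean-pooled, perfect model with exponent $\alpha$, and on which every black-box filter of size*

$$2^{(\log(1/\alpha)-o(1))\,h/\log h}\ \text{ if }\alpha<1,\qquad 2^{(1/2-o(1))\sqrt{h\log h}}\ \text{ if }\alpha=1$$

*has error at least $1/2-o(1)$. The same bound holds for the mean absolute error in estimating $\mathbb E_{p_h}[\varphi]$, for one fixed polynomial-time function $\varphi:X\to\{0,1\}$.*

One might hope to recover polynomial time by requiring the model to be stable under perturbations of its input. A constant Lipschitz bound is not enough.

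**Corollary 5.2** (Stable Models). *Under the same assumption, there is a task with $Y=\{0,1\}$ whose efficient, mean-pooled, perfect model has expected error at most $3/n$ from $n$ exact samples and satisfies*

$$\mathrm{TV}\big(p,\,p_{\mathbb E_r[e]}\big)\le4\,\mathrm{TV}(p,r)\quad\text{for all }p\in\mathcal P\text{ and all distributions }r\text{ on }X,$$

*but on which every black-box filter of size $2^{(1-o(1))\sqrt h}$ has error at least $1/2-o(1)$.*

### 5.2 KNOWN ENVIRONMENTS

The preceding tasks hide a secret inside the simulator, and they emit their blocks without noise. NBF is formulated for known environments and analyzed under positivity. We now meet both conditions.

Let $\mathbb G=\langle\gamma\rangle$ be a cyclic group of known order $Q=\Theta(2^L)$ with efficient operations, one for each $L$. We call the family **encodable** if it has an efficient map $\iota:\{0,1\}^L\to\mathbb G$ and an efficient procedure $\mathrm{Inv}$ with the following property. On a uniform $z\in\mathbb G$, $\mathrm{Inv}$ succeeds with probability $\Omega(1)$. Conditioned on success, it returns a uniformly distributed $u$ with $\iota(u)=z$.

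For example, take $\mathbb Z_P^*$ for a prime $2^L<P<2^{L+1}$, with $\iota(u)=u+1$. Elliptic-curve examples follow from Bernstein et al. (2013).

The **computational Diffie–Hellman** (CDH) assumption says that circuits of size $\mathrm{poly}(L)$ compute $\gamma^{ab}$ from uniform $(\gamma^a,\gamma^b)$ with probability $o(1)$. CDH is *exponentially hard* if this holds for size $2^{c_0L}$, for some $c_0>0$.

**Theorem 5.3** (White-Box Hardness). *Assume CDH in an encodable family. There is a task with $Y=\{0,1\}$ such that:*

1. *every instance has $\tfrac14$-global observation positivity;*
2. *the task has an efficient, mean-pooled, perfect model with exponent $1/2$;*
3. *every white-box filter of size $\mathrm{poly}(h)$ has error $1-o(1)$.*

*If CDH is exponentially hard in that family, there is a task with $Y=\{0,1\}$, without positivity, that satisfies (2) and satisfies (3) for filters of size $2^{c_1h/\log h}$, for some $c_1>0$.*

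The second statement matches Theorem 4.1 up to the constant in the exponent. The appendix contains all proofs.

## 6 DISCUSSION

Our results are compatible with the asymptotic statements of Solinas et al. (2025), which fix the environment and let $n\to\infty$. They limit the constants in those statements. In the version of that paper that assumes positivity, the proof of Corollary B.3 displays a mean-square bound $\sigma^2/(\epsilon^2n)$ that does not depend on the horizon. Its derivation treats regenerated particles as exact samples. Under CDH, no such bound holds for general perfect models, even with an extra factor $\mathrm{poly}(h)$. Appendix D gives an indicator function whose expectation NBF, with our model and polynomially many particles, misestimates by $1-o(1)$.

The results also bear on evaluation. A model that is tested on exact belief samples can be highly accurate at every step of a task where every efficient filter fails.

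Our constructions have limitations. They are artificial, and their generators are polynomial-size circuits rather than trained normalizing flows. We obtain the sharp constant only for black-box filters and without positivity. Theorem 5.3 concerns total variation, and its distinguishing event need not be efficiently recognizable. That theorem needs some hardness assumption, since white-box filtering is easy if $\mathsf P=\mathsf{NP}$ (Jerrum et al., 1986). We do not know whether one-way functions suffice for it.

### 6.1 RELATED WORK

Solinas et al. (2023) show that constructing a history consistent with given observations is FNP-complete in general. Gupta et al. (2024) prove that posterior sampling can be cryptographically hard when a diffusion model represents the prior well. Neither result provides a sequence of efficiently learnable beliefs that are one bit of observation apart, which is the structure that NBF and belief fine-tuning (Sokota et al., 2022) aim to exploit. Golowich et al. (2026) prove a nearly logarithmic particle lower bound for myopic filters guided by imperfect reward models. Positive results for repeated projection, such as those of Boyen & Koller (1998) and Oreshkin & Coates (2011), control accumulated error through mixing.

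Our efficient models are learners with a generator in the sense of Kearns et al. (1994). Related cryptographic separations distinguish reinforcement learning from regression (Golowich et al., 2024), learning to sample from parameter learning (Risteski & Vuong, 2026), and online learning from learning to sample (Kalavasis et al., 2026).

The closest precursor of the relay is due to Ben-David et al. (2023). They make a class learnable by adding a rare atom that identifies the distribution, and they show that deleting the atom destroys learnability. Blum (1994) uses pseudorandom functions so that the earliest example in a sample determines all later ones. The relay combines these ideas and iterates them inside a Markov system, where conditioning on the observations performs the deletion.

Our keys come from the tree construction of Goldreich et al. (1986) and from hierarchical identity-based encryption (Gentry & Silverberg, 2002; Boneh & Boyen, 2004). Issuing keys without the root secret is the simulation technique of Boneh & Boyen. Our random tags use isolation as in Valiant & Vazirani (1986). Simulating until a fixed number of particles survive is the rule of the alive particle filter (Del Moral et al., 2015).

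## 7 CONCLUSION

We studied what an efficient generative model of beliefs guarantees about the cost of filtering. For binary observations and the Monte Carlo learning rate, it reduces the worst-case black-box cost from $2^{(1+o(1))h}$ to $2^{(1+o(1))h/\log h}$. Both exponents are optimal if subexponentially secure one-way functions exist. Under CDH, a perfect model, observation positivity, and full knowledge of the environment together still do not give polynomial time. General efficiency guarantees for NBF will need assumptions beyond these.

## REFERENCES

S. Ben-David, A. Bie, G. Kamath, T. Lechner. Distribution learnability and robustness. *NeurIPS*, 2023.

D. Bernstein, M. Hamburg, A. Krasnova, T. Lange. Elligator: Elliptic-curve points indistinguishable from uniform random strings. *CCS*, 2013.

A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.

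D. Boneh, X. Boyen. Efficient selective-ID secure identity-based encryption without random oracles. *EUROCRYPT*, 2004.

X. Boyen, D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.

P. Del Moral, A. Jasra, A. Lee, C. Yau, X. Zhang. The alive particle filter and its use in particle Markov chain Monte Carlo. *Stoch. Anal. Appl.*, 2015.

C. Gentry, A. Silverberg. Hierarchical ID-based cryptography. *ASIACRYPT*, 2002.

O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.

N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*, 2024.

N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

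J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theor. Comput. Sci.*, 1986.

A. Kalavasis, S. Li, M. Zampetakis. PAC learning to sample: On computational aspects of language generation. arXiv:2611.33464, 2026.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

B. Oreshkin, M. Coates. Analysis of error propagation in particle filters with approximation. *Ann. Appl. Probab.*, 2011.

A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

S. Sokota et al. A fine-tuning approach to belief state modeling. *ICLR*, 2022.

C. Solinas, D. Rebstock, N. Sturtevant, M. Buro. History filtering in imperfect information games: Algorithms and complexity. *NeurIPS*, 2023.

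C. Solinas et al. Neural Bayesian filtering. arXiv:2510.03614, 2025.

L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

## A PSEUDOCODE

**Algorithm 1: Filtering With Occasional Regeneration**

**input:** observations $y_{1:h}$, a simulator, a model, a stage count $S\le h$, sample sizes $n_s$, trial limits $M_s$

**output:** a sampler $q_S$ that approximates $p_h$

1. Set $q_0\leftarrow p_0$, and let $t_s=\lfloor sh/S\rfloor$.
2. For $s=1,\dots,S$:
   - Run independent trials. A trial draws a state from $q_{s-1}$ and simulates $t_s-t_{s-1}$ steps together with their observations. It accepts its final state if those observations equal $y_{t_{s-1}+1:t_s}$.
   - If $n_s$ states are accepted within $M_s$ trials, embed the first $n_s$ as $\theta$ and set $q_s\leftarrow p_\theta$. Otherwise, abort and return $p_0$.
3. Return $q_S$.

## B PROOF OF THEOREM 4.1

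Fix an instance. Every stage has at most $L=\lceil h/S\rceil$ steps.

**Lemma B.1** (One Stage). *Condition on the observations and the filter's randomness before stage $s$, and suppose that $\mathrm{TV}(p_{t_{s-1}},q_{s-1})\le\eta$. For any $\eta'>0$, the probability that stage $s$ aborts or ends with $\mathrm{TV}(p_{t_s},q_s)>\eta'$ is at most*

$$2n_s\eta+\frac{n_s|Y|^L}{M_s}+\frac{Cn_s^{-\alpha}}{\eta'}.$$

*Proof.* Let $P(z,x)$ be the joint law of the observation block and final state of a trial started from $p_{t_{s-1}}$. Call such a trial *ideal*. Let $P'$ be the corresponding law for $q_{s-1}$, and put $\Delta_z=\sum_x|P(z,x)-P'(z,x)|$. Data processing gives $\sum_z\Delta_z\le2\eta$. The filter's randomness is independent of the episode, so the true next block has the marginal law $P(z)$.

Fix a true block $z$ with $P(z)>0$. A trial's outcome is a rejection or an accepted state. The ideal and actual outcome laws are at total variation distance $\frac12(\Delta_z+|P(z)-P'(z)|)\le\Delta_z$. Couple the two sequences of trials as i.i.d. pairs, each of which disagrees with probability at most $\Delta_z$.

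Let $\tau$ be the index of the $n_s$-th ideal acceptance, so that $\mathbb E\tau=n_s/P(z)$. The event $\{\tau\ge i\}$ is independent of pair $i$. Hence a disagreement occurs by trial $\tau$ with probability at most $n_s\Delta_z/P(z)$. Markov's inequality gives $\Pr[\tau>M_s]\le n_s/(M_sP(z))$.

The ideal accepted states are i.i.d. from $p_{t_s}$. The model fitted to the first $n_s$ of them has error above $\eta'$ with probability at most $Cn_s^{-\alpha}/\eta'$. Outside these three events, the stage succeeds. Averaging over $z\sim P$ proves the bound. ∎

*Proof of Theorem 4.1.* Assume $C\ge1$. Put $\beta=\delta/(6S)$ and $\eta_S=\delta/2$. For $s=S,\dots,1$, define

$$n_s=\Big\lceil\big(C/(\beta\eta_s)\big)^{1/\alpha}\Big\rceil,\qquad \eta_{s-1}=\frac{\beta}{2n_s},\qquad M_s=\big\lceil n_s|Y|^L/\beta\big\rceil.$$

The initial error is zero. By Lemma B.1, stage $s$ is the first to abort or exceed its tolerance $\eta_s$ with probability at most $3\beta$. The final error is therefore at most $3S\beta+\eta_S=\delta$.

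The running time is $|Y|^L\,\mathrm{poly}(h,\max_s n_s)$. The sample sizes satisfy $\log n_S=O(\log h)$ and

$$\log n_{s-1}\le\alpha^{-1}\log n_s+O(\log h).$$

If $\alpha<1$, take $S=\lfloor\log(h/\log^3h)/\log(1/\alpha)\rfloor$. Then $\max_s\log n_s=O(\alpha^{-S}\log h)=O(h/\log^2h)$, and $L=(\log(1/\alpha)+o(1))h/\log h$.

If $\alpha=1$, then $\max_s\log n_s=O(S\log h)$, and we take $S=\lceil\sqrt{h/\log h}\rceil$.

If $\alpha>1$, then $\max_s\log n_s=O(\log h)$, and we take $S=h$. ∎

## C PROOFS OF THEOREM 5.1 AND COROLLARY 5.2

By Håstad et al. (1999) and Goldreich et al. (1986), the assumption gives an efficient pseudorandom function $F:\{0,1\}^\lambda\times\{0,1\}^L\to\{0,1\}^\lambda$ for any $L\le h$. With a suitable $\lambda=\mathrm{poly}(h)$, oracle circuits of size $2^{3h}$ distinguish $F(K,\cdot)$, for uniform $K$, from a random function with advantage at most $2^{-h}$.

An instance is a relay with $LS\le h$. Its root key $K_\emptyset$ is uniform, and its other keys are $K_{gu}=F(K_g,u)$. The state space contains all tuples $(t,J,g,k)$ in which $g$ has the length prescribed by the clock, whether or not $k$ is correct.

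Write $\nu_j=\Pr[J=j]$, and let $g_{\le j}$ be the first $j$ blocks of $g$. At a given time, let $s$ be the number of blocks in $g$, and put $c=\max(s-1,0)$.

Under a belief, the emitted bits of $g$ are known and the remaining bits are uniform. In particular, $g_{\le c}$ is known. The level is independent of $g$ and has its prior law. The key is $K_{g_{\le J}}$ if $J\le s$, and $\bot$ otherwise.

**Lemma C.1** (Learnability). *Suppose that $A_j\le DA_{j-1}^\alpha$ for $1\le j\le S$, where $D\ge1$ and $\alpha\in(0,1]$. There is an efficient, mean-pooled, perfect model whose expected error from $n$ exact samples is at most $(D+1)n^{-\alpha}$. For all $p\in\mathcal P$ and all distributions $r$, it satisfies*

$$\mathrm{TV}\big(p,p_{\mathbb E_r[e]}\big)\le D\,\big(2\,\mathrm{TV}(p,r)\big)^\alpha.$$

*Proof.* Encode bits as $\pm1$. The first group of features is the *header*, which consists of the clock and the emitted bits of $g$, padded to a fixed length. There is one further group for each level $j$. If the state holds a key and $J\le j\le c$, this group is the key obtained from $k$ by applying $F$ along blocks $J+1,\dots,j$ of $g$. Otherwise the group is zero.

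The generator reads a header and keys $\hat K_j$ from the signs of $\theta$. It breaks ties arbitrarily, and outputs a fixed state if the header is malformed. Otherwise it draws $g$ and $J$ as in the belief with that header. It assigns the key $\hat K_J$ if $J\le c$, the key $F(\hat K_c,u_s)$ if $J=s>c$, and $\bot$ otherwise.

Call a level $j\le c$ *wrong* if $\hat K_j\ne K_{g_{\le j}}$. When the header is correct,

$$\mathrm{TV}(p,p_\theta)\le\sum_{j\le c}\nu_j\mathbf 1[j\text{ wrong}]+\nu_s\mathbf 1[s\ge1,\ c\text{ wrong}].\tag{1}$$

Under $p$, the header is constant, and the mean of group $j\le c$ is $A_j$ times the correct sign vector. Hence the model is perfect.

With $n$ exact samples, level $j$ is wrong only if no sample has $J\le j$. The sum in (1) therefore has expectation at most

$$\sum_j\nu_j(1-A_j)^n\le\int_0^1(1-v)^n\,dv=\frac1{n+1}.$$

The last term has expectation at most $DA_{s-1}^\alpha\exp(-nA_{s-1})\le Dn^{-\alpha}$, because $v^\alpha\exp(-v)\le1$ for $v\ge0$.

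Finally, let $d=\mathrm{TV}(p,r)$. The stability bound is trivial if $d\ge1/2$. Otherwise each feature mean moves by at most $2d<1$. The header is then correct, and $j$ can be wrong only if $A_j\le2d$. If $j$ is the largest wrong level, then (1) is at most $A_{j+1}\le D(2d)^\alpha$. If no level is wrong, the error is zero. ∎

Let $g^*=(u_1^*,\dots,u_S^*)$ be the block sequence spelled out by the observations.

**Lemma C.2** (Unpredictability). *For large $h$, a black-box circuit of size $N\le2^h$ predicts the first bit of $K_{g^*}$ with probability at most $\frac12+NA_0+N2^{-L}+S2^{-h}$.*

*Proof.* The observations are independent of $K_\emptyset$, so we may draw them first. Call a simulator query *lucky* in either of two cases:

- it samples $p_0$ and draws level 0;
- it starts a stage $s$ from a state with $J=s$ and $g=g^*_{\le s-1}$, and draws the block $u_s^*$.

The simulator uses fresh randomness, so each query is lucky with conditional probability at most $A_0+2^{-L}$. Modify the simulator to return $\bot$ as the key on lucky queries. This changes the success probability by at most $N(A_0+2^{-L})$.

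Apart from copying keys from its input, the modified simulator issues only keys $K_g$ for sequences $g$ that are not prefixes of $g^*$. Each such key is computed from a value $F(K_{g^*_{\le j}},u)$ with $j<S$ and $u\ne u^*_{j+1}$.

For $0\le j\le S$, let hybrid $j$ replace the functions $F(K_{g^*_{\le i}},\cdot)$ at the nodes $i<j$ by independent random functions. In hybrid $j$, the key $K_{g^*_{\le j}}$ is uniform and independent of all keys that branch off earlier. If $j<S$, the experiment uses this key only through evaluations of $F(K_{g^*_{\le j}},\cdot)$, including when it checks the prediction.

With lazy sampling of the random functions, the experiment has size $N^2\mathrm{poly}(h)\le2^{3h}$. Thus the success probabilities in consecutive hybrids differ by at most $2^{-h}$. In hybrid $S$, the key $K_{g^*}$ is uniform and independent of the circuit's view. ∎

*Proof of Theorem 5.1 and Corollary 5.2.* Let $\varphi(x)$ be the first bit obtained by applying $F$ to $k$ along the blocks of $g$ after block $J$. Set $\varphi(x)=0$ if this is undefined. Since $A_S=1$, the function $\varphi$ equals the first bit of $K_{g^*}$ on the whole support of $p_h$.

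Given an estimate $\hat\mu$ of $\mathbb E_{p_h}[\varphi]$, clip it to $[0,1]$ and predict 1 with that probability. This prediction is wrong with probability at most $\mathbb E|\hat\mu-\mathbb E_{p_h}[\varphi]|$. Given a filter's output $q$, predict $\varphi(x)$ for $x\sim q$. This prediction is wrong with probability at most the filter's error.

Take $A_0=2^{-L}$. By Lemma C.2, both errors are at least $1/2-o(1)$ for circuits of size $2^L/h$. It remains to choose the schedules and apply Lemma C.1.

*Case $\alpha<1$.* Take $S=\lfloor\log h/\log(1/\alpha)\rfloor+1$ and $L=\lfloor h/S\rfloor$. Put $A_j=2^{-\ell_j}$, where $\ell_0=L$ and $\ell_j=\lfloor\alpha\ell_{j-1}\rfloor$. Then $A_j\le2A_{j-1}^\alpha$. Also $\ell_S\le\alpha^SL<1$, so $A_S=1$. Here $L=(\log(1/\alpha)-o(1))h/\log h$.

*Case $\alpha=1$.* Take $A_j=\min(1,hA_{j-1})$, $L=\lfloor\frac12\sqrt{h\log h}\rfloor$, and $S=\lceil L/\log h\rceil$. Then $D=h$, $A_S=1$, and $LS\le h$ for large $h$.

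*Corollary 5.2.* Take $L=S=\lfloor\sqrt h\rfloor$ and $A_j=2^{j-L}$, so that $D=2$ and $\alpha=1$. ∎

For the first row of Table 1, the same argument with $S=1$ and $L=h$ gives the lower bound. For the upper bound, run rejection sampling on whole episodes. As in Lemma B.1, $M$ trials all fail with probability at most $2^h/M$, averaged over the observations.

## D PROOF OF THEOREM 5.3

### D.1 KEYS THAT ANYONE CAN ISSUE

An instance is described by a uniform pair $(U,V)=(\gamma^a,\gamma^b)$. A **valid key** for $g=(u_1,\dots,u_j)$ is a tuple

$$(Z_0,\dots,Z_j)=\Big(\gamma^{ab}\prod_{i\le j}\iota(u_i)^{r_i},\ \gamma^{r_1},\dots,\gamma^{r_j}\Big),\qquad r_i\in\mathbb Z_Q.$$

Let $\mathcal K_g$ be its law for independent uniform $r_i$. The following three operations require no knowledge of $a$ or $b$.

**Extension.** Given a valid key for a prefix of $g$, possibly $g$ itself, pad it with identity elements. Multiply it coordinatewise by $(\prod_i\iota(u_i)^{r_i'},\gamma^{r'_1},\dots,\gamma^{r'_j})$ for fresh uniform $r_i'$. The result has law $\mathcal K_g$.

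**Issuing a key with a random block.** Draw uniform exponents $\rho$ until $\mathrm{Inv}(U\gamma^\rho)$ returns a block $u$. Then $u$ is uniform and $\iota(u)=\gamma^{a+\rho}$. For any $g$, the tuple $(V^{-\rho},1,\dots,1,V^{-1})$ is a valid key for $gu$, as we see by taking the last exponent to be $-b$ and the others to be zero. Extension then gives it the law $\mathcal K_{gu}$.

**Issuing the root key.** Draw a uniform $a'\in\mathbb Z_Q$. With probability exactly $1/Q$ we have $\gamma^{a'}=U$, and then $V^{a'}$ is the root key.

Set $\ell_0=\log Q$, $\ell_j=\lfloor\ell_{j-1}/2\rfloor$, and $A_j=2^{-\ell_j}$. Let $S=\Theta(\log L)$ be the first index with $\ell_S=0$. Then $A_0=1/Q$ and $A_j\le2\sqrt{A_{j-1}}$.

To sample the initial level, try to issue the root key. On success set $J=0$, and on failure draw $J$ from its prior conditioned on $J\ge1$. The whole relay can thus be simulated from $(U,V)$.

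### D.2 OBSERVATION POSITIVITY

Let $B=LS$ be the total number of bits in $g$. We make four changes to the relay.

1. **Tapes.** The initial state stores $(U,V)$ and an independent tape for each stage. A tape contains a uniform block, a successful pair $(\rho,u)$, and the exponents for one extension. At the start of stage $s$, the state uses the pair if $J=s$ and the uniform block otherwise, and then erases that tape. Transitions are now deterministic.
2. **Noise.** Each bit of $g$ is emitted $R$ times, and each emission is flipped independently with probability $1/4$. Choose an odd $R=O(L)$ such that $\zeta:=B^2(\sqrt3/2)^R\le Q^{-4}$.
3. **Decoys.** The initial state has an index $I\in\{0,\dots,B\}$, with $\Pr[I=i]=B^{-2}$ for each $i\ge1$. If $I=0$, the level is drawn as above. If $I=i\ge1$, then $J=\infty$, the state never holds a key, and the $R$ emissions of bit $i$ are fair coins.
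4. **Tags.** The state has $\kappa$ independent tags, which never change. Let $W=\lceil\log(4Q^2)\rceil$. A tag equals $v\in\{1,\dots,W\}$ with probability $2^{-v}$, and equals 0 otherwise. Choose $\kappa=O(L)$ such that $(S+1)(7/8)^\kappa\le Q^{-2}$.

Transitions are deterministic and both observations always have probability at least $1/4$, which proves part (1). Given $h$, take the largest $L$ with $BR\le h$, so that $h=\mathrm{poly}(L)$.

Define $s$, $c$ and $g_{\le j}$ as in Appendix C, and let $\nu_j=\Pr[J=j\mid I=0]$. The likelihood of the observations depends only on the *skeleton* $(I,g)$. Every belief therefore has the following structure:

- Given $I$, the bits of $g$ are independent.
- Given a skeleton with $I=0$, the level has law $\nu$. If $J\le s$, the key has law $\mathcal K_{g_{\le J}}$.
- The tags and unused tapes have their prior laws and are independent of the rest.

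The decoys let us handle every observation sequence, including ambiguous ones. Let $\hat g$ be the majority decoding of the bits whose $R$ emissions are complete. Call a state **stray** if $I=0$ and $g$ disagrees with $\hat g$ on one of these bits.

**Lemma D.1.** *Every belief $p$ gives the stray states mass at most $\zeta$.*

*Proof.* Fix a completed bit $i$. Under $I=0$, its minority value has likelihood at most $(\sqrt3/4)^R$. Under $I=i$, its emissions have likelihood $2^{-R}$. All other bits contribute the same factor in both cases. Hence

$$\frac{p(I=0,\ \text{bit }i\text{ disagrees with }\hat g)}{p(I=i)}\le\frac{(\sqrt3/4)^R}{B^{-2}\,2^{-R}}=\zeta.$$

Sum over $i$ and use $\sum_ip(I=i)\le1$. ∎

### D.3 THE MODEL

The feature map takes values in $\{0,1\}$ and has three groups:

- The bits of $(U,V,t)$.
- For each $i$, the indicator of $I=i$ and its product with each bit of $g$.
- For each *cell* $(j,l,v)$, the indicator that the state holds a key, has level $j$, and has $l$-th tag equal to $v$, together with the product of this indicator with each bit of $(g_{\le j},k)$. Here $0\le j\le S$, $1\le l\le\kappa$ and $0\le v\le W$.

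Absent bits are set to zero. A cell is **pure** if its indicator has positive mean and each of its other features has either that mean or mean zero. All positively weighted states in a pure cell share one pair $(g_{\le j},k)$, and the generator *recovers* this pair by division. For inputs supported on a belief, every recovered key is valid, and every nonempty cell of level 0 is pure.

The generator reads $(U,V,t)$ and draws $I$ from its pooled frequencies. It draws the bits of $g$ independently from their pooled frequencies given $I$. It draws the level, tags and unused tapes from their prior laws given $I$.

If the state needs a key, the generator looks for a recovered pair whose sequence is a prefix of $g_{\le J}$. If there is one, we call the state **covered**, and the generator applies extension. Otherwise it uses $\bot$. This model is efficient and mean-pooled.

**Lemma D.2.** *The model is perfect, and for all $p\in\mathcal P$ and $n\ge1$,*

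$$\mathbb E\,\mathrm{TV}(p,p_\theta)\le\frac{(B+1)^{3/2}/2+6}{\sqrt n}.$$

*Proof.* If $\theta=\mathbb E_p[e]$, the generated skeleton has the correct law. Level 0 has positive mass under $p$, so the root key is recovered and every state that needs a key is covered. Thus $p_\theta=p$.

Now let $\theta$ embed i.i.d. samples $x^1,\dots,x^n\sim p$, and let $x^0\sim p$ be independent of them. Given the samples, $\mathrm{TV}(p,p_\theta)$ is at most the distance between the two skeleton laws plus the probability that $x^0$ holds a key and is not covered. We bound the expectations of these two terms.

*Skeleton.* The empirical law of $I$ has expected error at most $\frac12\sqrt{(B+1)/n}$. Given that $n_i\ge1$ samples have $I=i$, each conditional bit frequency has expected error at most $1/(2\sqrt{n_i})$. By subadditivity of total variation over product measures, the conditional laws contribute at most

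$$\sum_{i:\,n_i\ge1}\frac{n_i}{n}\cdot\frac{B}{2\sqrt{n_i}}\le\frac B2\sqrt{\frac{B+1}{n}}.$$

The two contributions sum to $(B+1)^{3/2}/(2\sqrt n)$.

*Coverage when $n>Q^2$.* Let $\omega=p(I=0)$. Failure requires that $x^0$ has $I=0$ and that no sample has level 0. This has probability at most $\omega\exp(-n\omega/Q)\le Q/n\le n^{-1/2}$.

*Coverage when $n\le Q^2$.* By Lemma D.1, one of $x^0,\dots,x^n$ is stray with probability at most $(n+1)Q^{-4}\le2/n$.

Next, suppose that $n'\ge1$ samples hold keys of level $j$. Choose $v\in\{1,\dots,W\}$ with $1/(4n')<2^{-v}\le1/(2n')$. For each tag index $l$, exactly one of these samples lies in cell $(j,l,v)$ with probability

$$n'2^{-v}(1-2^{-v})^{n'-1}\ge\tfrac14\cdot\tfrac12.$$

Such a cell is pure, and these events are independent over $l$. Hence, except with probability $(S+1)(7/8)^\kappa\le1/n$, a pair is recovered at every level that occurs among the sampled key holders.

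Outside these two exceptional events, all of $x^0,\dots,x^n$ that have $I=0$ share their first $c$ blocks. A key holder $x^0$ of level $j$ is then covered as soon as some sample has level at most $\min(j,c)$. The probability that $x^0$ holds a key and no such sample exists is at most

$$\sum_{j\le c}\omega\nu_j(1-\omega A_j)^n+\omega A_s\exp(-n\omega A_{s-1}),$$

where the second term is absent if $s=0$. The sum is at most $1/(n+1)$, by the integral comparison in Lemma C.1. Since $\omega A_s\le2\sqrt{\omega A_{s-1}}$, the second term is at most $2/\sqrt n$. The total failure probability is at most $4/n+2/\sqrt n\le6/\sqrt n$. ∎

Lemma D.2 proves part (2).

### D.4 THE REDUCTION

Given the instance and the observations, let $\mathcal W$ be the set of states that have $I=0$, $g=\hat g$, and a valid key for $g_{\le J}$. At time $h$, the true state lies in $\mathcal W$ unless it is a decoy or stray. Therefore

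$$\mathbb E\,p_h(\mathcal W)\ge1-\frac1B-\zeta.\tag{2}$$

We turn a white-box filter of size $N$ into a CDH solver of size $N+\mathrm{poly}(h)$. On input $(U,V)$, the solver does the following.

1. For each $i\le S$, it draws uniform exponents $\rho_i$ until $\mathrm{Inv}(\gamma^{\rho_i})$ returns a block $u_i^*$. The sequence $g^*=(u_1^*,\dots,u_S^*)$ is uniform, and $\iota(u_i^*)=\gamma^{\rho_i}$.
2. It draws $I$ and the emission noise, and produces observations from $(I,g^*)$.
3. It runs the filter on $(U,V)$ and these observations, and draws a state $x\sim q$.
4. If $x$ holds a tuple $(Z_0,\dots,Z_J)$, it outputs $Z_0\prod_{i=1}^JZ_i^{-\rho_i}$.

In a real episode, $(I,g)$ has this same law and is independent of $(U,V)$. The filter's input therefore has the correct distribution. As in (2), $\hat g=g^*$ except with probability $1/B+\zeta$.

If $\hat g=g^*$ and $x\in\mathcal W$, the output is

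$$\gamma^{ab}\prod_{i\le J}\gamma^{\rho_ir_i}\prod_{i\le J}\gamma^{-r_i\rho_i}=\gamma^{ab}.$$

For $N=\mathrm{poly}(h)$, CDH therefore implies $\mathbb E\,q(\mathcal W)=o(1)$. Combining this with (2) gives

$$\mathbb E\,\mathrm{TV}(p_h,q)\ge\mathbb E\big[p_h(\mathcal W)-q(\mathcal W)\big]=1-o(1),$$

which proves part (3). Taking $q$ to be NBF's final weighted particle set and $\varphi=\mathbf 1_{\mathcal W}$ gives the claim in Section 6.

For the last statement of the theorem, take $R=1$, remove the flips, and set $I=0$ always. No state in the support of a belief is stray, so Lemma D.2 and the reduction hold with the stray and decoy probabilities replaced by zero. The relay now lasts $LS=\Theta(L\log L)$ steps, so we can take $L=\Theta(h/\log h)$. If CDH is hard for size $2^{c_0L}$, then every white-box filter of size $2^{c_0L/2}$ has error $1-o(1)$. ∎
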